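\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tr}{^{\text{T}}}

\begin{document}

\title{A Short Proof of Tube Attractivity for Precisely-Assigned Performance Attitude Control with a Corrected Inner-Loop Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Lei's Precisely-Assigned Performance (PAP) scheme, which bounds the time a spacecraft's attitude error needs to enter a tube around a reference curve. The setting is that of the original: known inertia, a disturbance of bounded rate, sufficiently large design margins, and solutions along which the scalar part of the error quaternion is nonzero. We analyze the controller with a Huber-type barrier, quadratic inside the tube and linear outside. All three cases of the theorem then follow from one scalar inequality, with the original entry times once a dropped factor is restored in a limiting case. The proof needs an inner-loop inequality that the original argument also uses, but that the printed controller can violate. A counterexample shows that the theorem is false as printed. The inequality holds with no restriction on the constant gain after a sign and a weight in the controller are corrected, and it holds for the printed controller above an explicit gain threshold. Uniform ultimate boundedness is obtained in both versions for all positive gains.
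\end{abstract}

\section{Introduction}
Pointing tasks often specify when the attitude error must settle and how small it must remain afterwards. Prescribed Performance Control meets such requirements by confining the error to a shrinking envelope \cite{ppc}. Control Barrier Functions (CBFs) express a constraint through a differential inequality, which remains meaningful after the constraint has been violated \cite{ames}. Recent CBF designs also recover a violated constraint at an assigned time \cite{tubes,exact}.

The PAP scheme of Lei \cite{lei} places a thin tube around a reference curve and steers the error into it by backstepping, using Sontag's formula \cite{sontag} in both loops. Its first theorem asserts uniform ultimate boundedness (UUB). Its second and central theorem gives an explicit entry time for each of three classes of initial conditions. The only proof we know is the one in \cite{lei}. It treats the classes separately, reduces the third to a presumed worst trajectory, and splits again according to the two decay rates. Two of its steps are not valid:
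\begin{enumerate}
\item \textit{Outer loop:} The norm of the tracking error is replaced by a lower bound in a term whose coefficient can be negative. This is a defect of the proof, and the argument below avoids it.
\item \textit{Inner loop:} A term of the controller is used with the opposite sign to its definition, and the Sontag multiplier, which is negative, is treated as positive in an eigenvalue estimate. This affects the truth of the statement.
\end{enumerate}

Our argument draws on known ideas. Sontag's formula supplies twice the gain that is needed, as is familiar from its gain margin \cite{sjk} and from the ``half-Sontag'' safety filters of \cite{krstic,cohen}. Molnar et al.\ \cite{molnar} combine a barrier of bounded gradient with an exponentially decaying velocity error. Joining a quadratic to its tangent is Huber's construction \cite{huber}. The exponential bound on the inner error and the entry-time formulas are from \cite{lei}.

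\textit{Motivation and Contribution Statement:} The third case is awkward because the gradient of the quadratic barrier, and with it the effect of the velocity error, grows outside the tube. Capping the gradient removes this growth, and the spare factor of two pays for the cap. Under the assumptions of \cite{lei}, and along solutions on which the controller is defined, the contributions are as follows.
\begin{enumerate}
\item The attractivity theorem is proved by applying one elementary comparison lemma twice, once per loop. No worst trajectory is needed, and the three cases are read off from the same inequality. The proof covers the corrected controller for every constant gain, and the printed controller above an explicit gain (Theorem~\ref{T2}).
\item The printed statement is shown to be false without some such change, even if the sign alone is corrected (Proposition~\ref{P1}).
\item UUB is derived from the cascade structure, without the gain conditions of \cite{lei} (Theorem~\ref{T1}).
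\end{enumerate}

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\bs a^{\times}$ for the cross-product matrix, and $x^{+}=\max\{x,0\}$. The function $\tanh$ acts on vectors componentwise. The extreme eigenvalues of $\bs J$ are $\lambda_{J\min}$ and $\lambda_{J\max}$. The remaining symbols follow \cite{lei}.

\section{Preliminaries}
The following variant of the comparison lemma \cite{khalil} requires the differential inequality only at certain times.

\begin{lemma}\label{L1}
Let $a>0$, let $g$ be nondecreasing, and let $D$ be continuously differentiable on an interval starting at $0$. Suppose that
\begin{equation}\label{hyp}
\dot D+aD>g\quad\text{whenever}\quad D\le0\ \text{ or }\ g<0 .
\end{equation}
If $\dot y+ay=g$ and $y(0)\le D(0)$, then $D(t)>\min\{y(t),0\}$ for all $t>0$.
\end{lemma}
\begin{proof}
We may fix $T>0$ with $D(T)\le0$. Suppose that $D(t_0)>0$ and $g(t_0)\ge0$ for some $t_0<T$. At the first zero $t_1>t_0$ of $D$ we have $\dot D(t_1)\le0$, whereas \eqref{hyp} gives $\dot D(t_1)>g(t_1)\ge0$. So no such $t_0$ exists, and $\dot D+aD>g$ on all of $[0,T]$. Hence $e^{at}(D-y)$ is strictly increasing there, and $D(T)>y(T)$.
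\end{proof}

For $a,b>0$ and $c\ge0$, put
\begin{equation}
\mathcal T(a,b,c)\triangleq\frac1a\ln\Big(1+\frac{ac}{b}\Big).
\end{equation}
If $\dot y+ay=b$ for $t\ge t_0$ and $y(t_0)\ge-c$, then $y(t)\ge b/a-(c+b/a)e^{-a(t-t_0)}$, so that
\begin{equation}\label{hit}
y(t)\ge0\quad\text{for}\quad t\ge t_0+\mathcal T(a,b,c).
\end{equation}

\section{Problem Formulation}
\subsection{System Modeling}
The unit error quaternion $(\bs q_{ev},q_{e0})$ and the angular velocity error $\bs\omega_e$ obey
\begin{equation}\label{sys}
\begin{aligned}
\dot{\bs q}_{ev}&=\bs F_e\bs\omega_e,\qquad \dot q_{e0}=-\tfrac12\bs q_{ev}\tr\bs\omega_e,\\
\bs J\dot{\bs\omega}_e&=\bs\Omega_e+\bs u+\bs d,
\end{aligned}
\end{equation}
with torque $\bs u$, disturbance $\bs d$, and $\bs F_e=\frac12(q_{e0}\bs I_3+\bs q_{ev}^{\times})$. The known term $\bs\Omega_e$ collects the gyroscopic and reference-motion torques, and the controller cancels it. Since $4\bs F_e\tr\bs F_e=\bs I_3-\bs q_{ev}\bs q_{ev}\tr$, we have $\|\bs F_e\|=\frac12$, and $\bs F_e$ is invertible exactly when $q_{e0}\ne0$.

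\begin{assumption}\label{A1}
$\bs J$ is known, symmetric and positive definite.
\end{assumption}
\begin{assumption}\label{A2}
$\bs d$ is bounded, and $\|\dot{\bs d}\|\le\xi_d$ for all $t\ge0$.
\end{assumption}

\subsection{Control Objective}
Let $\bs\rho(t)$ be the reference performance function, a $\mathcal C^2$ curve that vanishes from the assigned settling time onwards, and let $\bs s=\bs q_{ev}-\bs\rho$. Given a tube radius $\Delta_e>0$, define
\begin{equation}
r\triangleq\|\bs s\|,\qquad H\triangleq K_H(\Delta_e^2-r^2).
\end{equation}
The objective is to have $H>0$ from an explicit time onwards.

\section{Precisely-Assigned Performance Control Scheme}
This section recalls the scheme of \cite{lei}. All design constants are positive.

\subsection{PAP Controller}
Sontag's multiplier is $\lambda_\sigma(A,0)=0$ and, for $B>0$,
\begin{equation}
\lambda_\sigma(A,B)=-\big(A+\sqrt{A^2+\sigma B^2}\big)/B .
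\end{equation}
It is nonpositive, and for $B>0$ it satisfies
\begin{equation}\label{two}
2A^{+}\le-B\lambda_\sigma(A,B)\le2A^{+}+\sqrt\sigma B .
\end{equation}

\subsubsection{Virtual Control Law}
With $\lambda_v=\lambda_{\sigma_1}(A_1,B_1)$, set
\begin{equation}
\begin{aligned}
\bs\omega_v&=\bs F_e^{-1}(\dot{\bs\rho}-k_1\bs s),\qquad k_1=K_s-2K_H\lambda_v,\\
A_1&=-\alpha H+\delta_H\|\tanh(C_s\bs s)\|,\quad B_1=4K_H^2r^2 .
\end{aligned}
\end{equation}

\subsubsection{Actual Control Law}
Let $\bs z_2=\bs\omega_e-\bs\omega_v$, $p\triangleq\|\bs z_2\|$ and $h\triangleq K_h(\Delta_h^2-p^2)$. With $\lambda_u=\lambda_{\sigma_2}(A_2,B_2)$, set
\begin{equation}
\begin{aligned}
\bs u&=-\bs\Omega_e-\hat{\bs d}+\bs J\dot{\bs\omega}_v-k_2\bs J\bs z_2,\\
k_2&=K_2-2K_h\lambda_u,\qquad B_2=4K_h^2\|\bs J\bs z_2\|^2 .
\end{aligned}
\end{equation}
We consider two forms of $A_2$:
\begin{align}
A_2&=-\lambda_{J\min}^2(\gamma h+\delta_hp),\label{printed}\\
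A_2&=w(-\gamma h+\delta_hp),\qquad w>0.\label{fixed}
\end{align}
The first is printed in \cite[Eq.~(20)]{lei}. The proof in \cite{lei} uses the second, with $w=\lambda_{J\min}^2$.

\subsubsection{Disturbance Observer}
The estimate is $\hat{\bs d}=\bs J\hat{\bs F}_2$, where $\bs e_1=\hat{\bs F}_1-\bs\omega_e$ and
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat{\bs F}}_1&=\bs J^{-1}(\bs\Omega_e+\bs u)+\hat{\bs F}_2-C_1\beta\bs e_1,\\
\dot{\hat{\bs F}}_2&=-C_2\beta^2\bs e_1 .
\end{aligned}
\end{equation}
Put $\tilde{\bs d}=\bs d-\hat{\bs d}$ and $\bs e_2=-\bs J^{-1}\tilde{\bs d}$.

\subsection{Closed-Loop System}
Substitution in \eqref{sys} gives the cascade
\begin{equation}\label{cl}
\dot{\bs s}=-k_1\bs s+\bs F_e\bs z_2,\qquad
\dot{\bs z}_2=-k_2\bs z_2+\bs J^{-1}\tilde{\bs d},
\end{equation}
with scalar gains $k_1\ge K_s$ and $k_2\ge K_2$.

\begin{remark}
Near $B_i=0$ we have $A_i<0$, and there $\lambda_\sigma=-\sigma B/(\sqrt{A^2+\sigma B^2}-A)$ is smooth in $(A,B)$. Thus the gains are locally Lipschitz, $k_1\bs s$ is $\mathcal C^1$ in $\bs s$, and \eqref{cl} has unique $\mathcal C^1$ solutions. The controller contains $\bs F_e^{-1}$, so it is defined only for $q_{e0}\neq0$, a restriction left implicit in \cite{lei}. Every statement below refers to the interval of existence of a solution in this domain. Remark~\ref{global} gives a condition under which that interval is $[0,+\infty)$.
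\end{remark}

\section{Stability Analysis}
\subsection{Boundedness of the Closed-Loop System}
\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, with either form of $A_2$ and any positive gains. There are constants $M,c>0$ such that $\bs X=(\bs s,\bs z_2,\bs e_1,\bs e_2)$ satisfies
\begin{equation}\label{uub}
\|\bs X(t)\|\le M\big(e^{-ct}\|\bs X(0)\|+\xi_d\big)
\end{equation}
on the interval of existence of every solution. In particular, the closed-loop system is UUB.
\end{theorem}
\begin{proof}
By the Appendix, $(\bs e_1,\bs e_2)$ satisfies a bound of the form \eqref{uub}, and we may take $c<\min\{K_s,K_2\}$. Since the gains in \eqref{cl} are scalar, variation of constants gives
\begin{align*}
p(t)&\le e^{-K_2t}p(0)+\int_0^te^{-K_2(t-\tau)}\|\bs e_2(\tau)\|\,d\tau,\\
r(t)&\le e^{-K_st}r(0)+\frac12\int_0^te^{-K_s(t-\tau)}p(\tau)\,d\tau .
\end{align*}
For $K>c$ we have $\int_0^te^{-K(t-\tau)}e^{-c\tau}d\tau\le e^{-ct}/(K-c)$. The bound therefore passes first to $p$ and then to $r$.
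\end{proof}

\subsection{Attractivity Analysis of the Tube Region}
The next assumption collects the parameter choices made in the course of the proof in \cite{lei}.

\begin{assumption}\label{A3}
For a bound $\xi_m\ge\sup_t\|\tilde{\bs d}(t)\|$ and constants $\delta_z,\delta_S>0$,
\begin{equation}\label{margins}
\delta_h=\delta_z+\frac{2K_h\xi_m}{\lambda_{J\min}},\qquad\delta_H=\delta_S+K_H\Delta_h .
\end{equation}
Moreover, $C_s$ is so large that, along the solution,
\begin{equation}\label{tanh}
\|\tanh(C_s\bs s)\|\ge\begin{cases}r,&r\le\Delta_e,\\ r/2,&r>\Delta_e.\end{cases}
\end{equation}
\end{assumption}
A finite $\xi_m$ exists by the Appendix. Condition \eqref{tanh} is weaker than the one in \cite{lei}, which uses the lower bound $r$ in both ranges. Remark~\ref{Cs} gives an explicit choice of $C_s$.

The constants of the theorem are
\begin{equation}\label{const}
\begin{aligned}
Z_1&=\sqrt{(p(0)^2-\Delta_h^2)^{+}},\qquad\kappa=\gamma/(2\alpha),\\
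m&=\delta_S\Delta_e,\qquad n=K_H\Delta_eZ_1,\\
T_h&=\mathcal T\big(\gamma,\delta_z\Delta_h,(-h(0))^{+}\big),\\
\mathcal G_B&=\frac n\alpha\,\kappa^{\kappa/(1-\kappa)},\\
\mathcal H_B&=H(0)e^{-\alpha T_h}+\frac m\alpha(1-e^{-\alpha T_h})-\mathcal G_B,
\end{aligned}
\end{equation}
where $\mathcal G_B=n/(\alpha e)$ if $\kappa=1$. These are the constants of \cite{lei}, except that the factor $n$ is missing there when $\kappa=1$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold, and suppose that
\begin{equation}\label{inner}
2K_hk_2p^2>-\gamma h+\delta_hp\quad\text{whenever}\quad p\ge\Delta_h .
\end{equation}
Condition \eqref{inner} is satisfied in each of the following cases:
\begin{itemize}
\item[(a)] $A_2$ has the form \eqref{fixed} with $w\ge\lambda_{J\max}^2/2$, and $K_2>0$ is arbitrary;
\item[(b)] $A_2$ has either form, and $K_2\ge\gamma/2+\delta_h/(2K_h\Delta_h)$.
\end{itemize}
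Then, for times $t>0$ in the interval of existence:
\begin{enumerate}
\item If $h(0)>0$ and $H(0)>0$, then $H(t)>0$ for all $t$.
\item If $h(0)>0$ and $H(0)\le0$, then $H(t)>0$ for $t\ge T_{H1}\triangleq\mathcal T(\alpha,m,|H(0)|)$.
\item If $h(0)\le0$, then $H(t)>0$ for $t\ge T_h+T_{H2}$, where $T_{H2}\triangleq\mathcal T(\alpha,m,|\mathcal H_B|)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof:}
\subsubsection{Attractivity of the Region $h>0$}
Let $p\ge\Delta_h$, and put $Y=-\gamma h+\delta_hp>0$. In case (a), \eqref{two} gives
\[
2K_hk_2p^2>\frac{p^2}{\|\bs J\bs z_2\|^2}(-B_2\lambda_u)\ge\frac{2wY}{\lambda_{J\max}^2}\ge Y .
\]
In case (b), $2K_hk_2p^2\ge\gamma K_hp^2+\delta_hp>Y$. This verifies \eqref{inner}.

Whenever $h\le0$, it follows from \eqref{cl}, \eqref{margins} and \eqref{inner} that
\[
\dot h=2K_hk_2p^2-2K_h\bs z_2\tr\bs J^{-1}\tilde{\bs d}>-\gamma h+\delta_z\Delta_h .
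\]
Apply Lemma~\ref{L1} with $a=\gamma$, constant forcing $\delta_z\Delta_h$, and initial value $h(0)$. The comparison solution is at least $h(0)e^{-\gamma t}$, and by \eqref{hit} it is nonnegative for $t\ge T_h$. Hence $h\ge-K_hZ_1^2e^{-\gamma t}$ always, and $h\ge0$ for $t\ge T_h$. Thus $p\le\Delta_h+Z_1e^{-\gamma t/2}$ always, and $p\le\Delta_h$ for $t\ge T_h$. By \eqref{margins},
\begin{equation}\label{g}
(\delta_H-K_Hp)\Delta_e\ge g(t)\triangleq
\begin{cases}m-ne^{-\gamma t/2},&t<T_h,\\ m,&t\ge T_h.\end{cases}
\end{equation}
The function $g$ is nondecreasing.

\subsubsection{The Huber Barrier}
Outside the tube, replace $H$ by its tangent line in the variable $r$:
\begin{equation}
\Phi\triangleq\begin{cases}K_H(\Delta_e^2-r^2),&r\le\Delta_e,\\ 2K_H\Delta_e(\Delta_e-r),&r>\Delta_e.\end{cases}
\end{equation}
Then $\Phi$ is $\mathcal C^1$, has the same sign as $H$, and satisfies $\Phi\ge H$. We claim that
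\begin{equation}\label{key}
\dot\Phi+\alpha\Phi>(\delta_H-K_Hp)\min\{r,\Delta_e\}.
\end{equation}
At $r=0$ this holds because $\dot\Phi=0$ and $\Phi>0$. For $r>0$, \eqref{cl} and \eqref{two} give
\[
\dot H=2K_HK_sr^2-B_1\lambda_v-2K_H\bs s\tr\bs F_e\bs z_2>2A_1^{+}-K_Hrp .
\]
If $r\le\Delta_e$, then $\dot\Phi=\dot H$, and \eqref{tanh} gives $2A_1^{+}\ge A_1\ge-\alpha\Phi+\delta_Hr$. This proves \eqref{key} inside the tube. If $r>\Delta_e$, then $\dot\Phi=(\Delta_e/r)\dot H$, and \eqref{tanh} gives
\[
2A_1\ge2\alpha K_Hr(r-\Delta_e)+\delta_Hr=\frac r{\Delta_e}(-\alpha\Phi+\delta_H\Delta_e).
\]
This proves \eqref{key} outside the tube.

\subsubsection{Attractivity of the Region $H>0$}
By \eqref{g} and \eqref{key},
\[
\dot\Phi+\alpha\Phi>g\,\min\{r/\Delta_e,1\}.
\]
The right side equals $g$ when $\Phi\le0$, and it is at least $g$ when $g<0$. So Lemma~\ref{L1} applies to the solution of $\dot y+\alpha y=g$ with $y(0)=H(0)\le\Phi(0)$. It shows that
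\begin{equation}\label{final}
H(t)>0\quad\text{at every } t>0 \text{ with } y(t)\ge0 .
\end{equation}

If $h(0)>0$, then $T_h=0$ and $g\equiv m$, so \eqref{hit} and \eqref{final} give statements 1) and 2). In general,
\[
y(T_h)=H(0)e^{-\alpha T_h}+\frac m\alpha(1-e^{-\alpha T_h})-G(T_h),
\]
where $G(t)=n\int_0^te^{-\alpha(t-\tau)-\gamma\tau/2}d\tau$. For $\kappa\ne1$,
\[
G(t)=\frac{n\,(e^{-\kappa\alpha t}-e^{-\alpha t})}{\alpha(1-\kappa)}
\]
is largest when $e^{-(1-\kappa)\alpha t}=\kappa$, and its value there is $\mathcal G_B$. By continuity in $\kappa$, $G\le\mathcal G_B$ also holds for $\kappa=1$. Therefore $y(T_h)\ge\mathcal H_B\ge-|\mathcal H_B|$. Since $g=m$ from $T_h$ onwards, \eqref{hit} and \eqref{final} give statement 3). \hfill$\square$

\subsection{Discussion of Parameter Selection}
The following remarks are not used in the proofs above.

\begin{remark}
The proof in \cite{lei} asserts that the Sontag term alone satisfies $-4K_h^2\lambda_up^2>-\gamma h+\delta_hp$ for $p>0$. This implies \eqref{inner}, so Theorem~\ref{T2} covers every design for which that step is valid. Case (a) admits the original weight $w=\lambda_{J\min}^2$ when $\lambda_{J\max}\le\sqrt2\,\lambda_{J\min}$.
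\end{remark}

\begin{remark}
The last step uses only $y(T_h)\ge\mathcal H_B$. One may therefore replace $|\mathcal H_B|$ by $(-\mathcal H_B)^{+}$, or $\mathcal G_B$ by any larger number. In particular, the value $1/(\alpha e)$ printed in \cite{lei} for $\kappa=1$ is covered when $n\le1$.
\end{remark}

\begin{remark}\label{Cs}
Suppose that $\Delta_e<1$ and $|\rho_i(t)|\le\bar\rho<1$, so that $|s_i|\le R\triangleq1+\bar\rho<2$. By concavity of $\tanh$ on $[0,+\infty)$, \eqref{tanh} holds along every solution once
\[
\tanh(C_s\Delta_e)\ge\Delta_e,\qquad\tanh(C_sR)\ge R/2 .
\]
Both inequalities are true for large $C_s$.
\end{remark}

\begin{remark}\label{global}
If $\sup\|\dot{\bs\rho}\|<K_s(1-\sup\|\bs\rho\|)$, every solution with $q_{e0}(0)\ne0$ exists on $[0,+\infty)$. Indeed, $\bs q_{ev}\tr\bs F_e=\frac12q_{e0}\bs q_{ev}\tr$, so \eqref{cl} gives
\[
q_{e0}\dot q_{e0}=k_1\bs q_{ev}\tr(\bs q_{ev}-\bs\rho)-\bs q_{ev}\tr\dot{\bs\rho}-\tfrac12q_{e0}\bs q_{ev}\tr\bs z_2 .
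\]
Since $k_1\ge K_s$ and $\bs z_2$ is bounded, the right side is positive whenever $|q_{e0}|$ is below a fixed positive threshold. Thus $q_{e0}$ stays away from zero, and by Theorem~\ref{T1} the state stays in a compact subset of the controller's domain.
\end{remark}

\section{Counterexample and Analysis}
This section shows that \eqref{inner} cannot simply be omitted. It plays no part in the proof of Theorem~\ref{T2}.

\begin{proposition}\label{P1}
Let $A_2$ be given by \eqref{printed}, or by \eqref{fixed} with $w=\lambda_{J\min}^2$. There are data satisfying Assumptions \ref{A1}--\ref{A3}, with $h(0)>0$ and $H(0)>0$, for which $H$ vanishes at some time in $(0,1]$.
\end{proposition}
\begin{proof}
Let $\bs\iota=[1,0,0]\tr$ and $\Delta=10^{-3}$. Take $\bs J=\text{diag}(8,8,1)$, $\bs d\equiv8\bs\iota$, $\bs\rho\equiv\bs0$, and a fixed target attitude. Start at rest with $q_{e0}=1$ and $\hat{\bs F}_1=\hat{\bs F}_2=\bs0$. Choose
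\begin{gather*}
K_H=K_h=K_s=K_2=\alpha=\gamma=\beta=C_2=1,\\
C_1=C_s=2,\qquad\sigma_1=\sigma_2=\tfrac14,\\
\Delta_e=\Delta_h=\delta_S=\delta_z=\Delta .
\end{gather*}
Solving the observer error equation \eqref{obserr} gives $\bs J^{-1}\tilde{\bs d}=(1+t)e^{-t}\bs\iota$. We may thus take $\xi_m=8$, which gives $\delta_h=16+\Delta$ and $\delta_H=2\Delta$. Condition \eqref{tanh} holds by Remark~\ref{Cs}, and the solution is global by Remark~\ref{global}. Initially $\bs s=\bs z_2=\bs0$, so $h(0)>0$ and $H(0)>0$.

By uniqueness, $\bs s=x\bs\iota$ and $\bs z_2=v\bs\iota$, where
\[
\dot x=-k_1x+\tfrac12q_{e0}v,\qquad\dot v=-k_2v+(1+t)e^{-t}.
\]
In particular, $v>0$ for $t>0$. Both forms of $A_2$ satisfy $A_2^{+}\le v^2+\delta_hv$, so the upper bound in \eqref{two} gives
\[
k_2v\le2v+\frac{A_2^{+}}{64v}\le3v+\frac13 .
\]
On $[0,1]$ we have $(1+t)e^{-t}>\frac23$, and hence $\dot v\ge-3v+\frac13$. It follows that $v\ge(1-e^{-3t})/9$ and $\int_0^1v\,dt>2/27$.

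Suppose that $|x|<\Delta$ throughout $[0,1]$. Then $q_{e0}>\frac12$ and $A_1^{+}\le\delta_HC_s|x|=4\Delta|x|$. For $x\ne0$, \eqref{two} gives $k_1|x|\le2|x|+A_1^{+}/|x|\le6\Delta$. Thus $\dot x\ge-6\Delta+v/4$, and $x(1)\ge1/54-6\Delta>\Delta$, a contradiction.
\end{proof}

These data also meet the lower bounds on $K_s$ and $K_2$ in the proof of \cite[Theorem~1]{lei}, with $a_1=b_1=1$ in the notation used there. Those bounds therefore do not rescue the printed statement.

\section{Conclusions}
A Huber-type barrier reduces the tube attractivity theorem of the PAP scheme to the single inequality \eqref{key} and one comparison lemma. Under Assumptions \ref{A1}--\ref{A3}, the entry times \eqref{const} and those of Theorem~\ref{T2} hold along every solution with $q_{e0}\ne0$, provided the inner loop satisfies \eqref{inner}. This can be arranged by correcting $A_2$ or by raising $K_2$, and the theorem can fail if neither is done.

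\section{Appendix: Convergence of the Observer}
Equations \eqref{sys} and \eqref{obs} give
\begin{equation}\label{obserr}
\dot{\bs e}_1=-C_1\beta\bs e_1+\bs e_2,\qquad
\dot{\bs e}_2=-C_2\beta^2\bs e_1-\bs J^{-1}\dot{\bs d}.
\end{equation}
This system is linear, and its characteristic polynomial $(\mu^2+C_1\beta\mu+C_2\beta^2)^3$ is Hurwitz. Its input has norm at most $\xi_d/\lambda_{J\min}$. By variation of constants, there are $M_0,c_0>0$ such that $\bs e=(\bs e_1,\bs e_2)$ satisfies
\[
\|\bs e(t)\|\le M_0\big(e^{-c_0t}\|\bs e(0)\|+\xi_d\big).
\]
Since $\tilde{\bs d}=-\bs J\bs e_2$, one may take $\xi_m=\lambda_{J\max}M_0(\|\bs e(0)\|+\xi_d)$.

\end{document}
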